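\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rnew}{\mathcal{R}_{0}^{(o)}}
\newcommand{\Rold}{\mathcal{R}_{1}^{(o)}}
\newcommand{\RBT}{R_{\mathrm{BT}}}
\newcommand{\hS}{\hat{S}}

\begin{document}

\title{A Tighter Outer Bound and Some Exact Distortion Regions for
Correlated Sources with Common Part over MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossy transmission of two correlated memoryless sources, possibly with a
common part, over a memoryless multiple access channel (MAC) is studied. We
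derive an outer bound on the distortion region that is always contained in
the outer bound of Yu, Li and Chen, and is strictly smaller already for binary
sources over an open set of binary MACs. It yields exact results for several
non-orthogonal channels. For a bivariate Gaussian source over an ergodic
fading Gaussian MAC, with independent sign-symmetric gains known only to the
receiver, the whole distortion region is found at all powers, and separation
is optimal. A Gaussian common part is allowed if the squared error is
normalized by the source covariance. For a bivariate Gaussian source with
correlation above $0.703$ over the binary adder MAC, the least symmetric
distortion is found; hybrid coding attains it and separation does not. Under
logarithmic loss, the region is found for all finite sources over the fading
MAC and over modulo-sum MACs with symmetric noise, and over the binary adder
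MAC when the common part has entropy at least $2/3$ bit.
\end{abstract}

\section{Introduction}

Joint source-channel coding of correlated sources over a multiple access
channel goes back to Cover \emph{et al.} \cite{CES}, who gave a sufficient
condition for lossless transmission. Their condition is not necessary
\cite{Dueck} and has since been improved \cite{Pad}. For lossy transmission,
hybrid coding was developed by Lapidoth and Tinguely \cite{LT} in the Gaussian
case and by Minero \emph{et al.} \cite{MLK} in general. Yu \emph{et al.}
\cite{YLC} extended it to sources with a common part.

On the converse side, maximal correlation was used in \cite{KU,LT}, Wyner's
common information in \cite{LW}, dependence balance in \cite{LSW}, and
artificial side information in \cite{GGY}. The outer bound $\Rold$ of
\cite[Thm.~1]{YLC} allows arbitrary remote sources. These bounds refine the
cut-set argument mainly by limiting the dependence between the channel inputs.
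There is also a second loss, which comes from quantizing the two sources at
different places. It is present even when independent inputs are best for the
channel. Over an orthogonal MAC it is accounted for by a separation theorem
\cite{XL} together with the converses of distributed source coding
\cite{Oohama,WTV,CW}. Over a non-orthogonal MAC these converses do not apply
directly, since the receiver may learn a function of the two descriptions
without learning either one \cite{NG}. For example, separation is known to be
optimal for \emph{lossless} transmission over additive finite-field MACs
\cite{Ray} and over Gaussian MACs with phases unknown to the senders
\cite{AKC,SAM}, but we know of no exact counterpart for correlated Gaussian
sources or for logarithmic loss.

This paper strengthens the converse part of \cite[Thm.~1]{YLC} by a bound that
accounts for both losses (Theorem~\ref{thm:main}). The channel inputs are also
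fed into two imaginary orthogonal links. A source coding converse is applied
to the outputs of these links, and the result is carried back to the true
receiver. The links are auxiliary receivers in the sense of Gohari and Nair
\cite{GN}, and the source coding step follows Courtade and Weissman \cite{CW}.
The new observation is that, for a class of MACs that we call suborthogonal,
the orthogonal outputs exceed the true output by the \emph{same} amount of
information about the first source, about the second source, and about the
pair. This excess can be cancelled exactly. We obtain in this way exact
regions under logarithmic loss for fading MACs, and for suborthogonal discrete
MACs when the common part is large enough (Theorem~\ref{thm:log}). With the
extremal inequality of Courtade and Jiao \cite{CJ}, we also obtain the
quadratic Gaussian region for fading and modulo-sum MACs
(Theorem~\ref{thm:gauss}), and the least symmetric distortion over the binary
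adder MAC for sufficiently correlated Gaussian sources
(Theorem~\ref{thm:adder}). The channel models are specified in
Lemma~\ref{lem:examples}.

The problem and two preliminary lemmas are stated in Section~II. General
sources and channels are treated in Section~III and Gaussian sources in
Section~IV. Section~V discusses what remains open, and the longer proofs are
in the appendices.

\section{Problem Formulation and Preliminaries}

Logarithms are to base 2, $h$ is the binary entropy function,
$x^{+}=\max\{x,0\}$, and $k$ ranges over $\{1,2\}$. We write $S=(S_1,S_2)$,
and similarly $\hS$, $X$, $Z$ and $V$. The source $p_S$ and the MAC $p_{Y|X}$
are memoryless, with finite alphabets unless stated otherwise. A \emph{common
part} $S_0$ is a random variable that is a function of $S_1$ and also a
function of $S_2$. It may be constant.

\begin{defn}
A code of length $n$ consists of encoders $X_k^n=x_k^n(S_k^n)$ and decoders
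$\hS_k^n=\hat s_k^n(Y^n)$. Its $k$th distortion is the expected per-letter
average of a given function $d_k(s_k,\hat s_k)\in[0,\infty]$. The region $\cR$
is the closure of the set of $(D_1,D_2)$ such that some code has distortions
at most $D_1$ and $D_2$.
\end{defn}

We recall the stronger of the two outer bounds in \cite{YLC}, taking its
closure. A pair $(D_1,D_2)$ satisfies its conditions if, for every
$p_{U_{[1:L]}|S}$, there exist $p_{\hS|S,U_{[1:L]}}$, an integer $n$ and
$p_Q\,p_{X_1|S_1^n,Q}\,p_{X_2|S_2^n,Q}$ such that $\E d_k(S_k,\hS_k)\le D_k$
and
\begin{equation}
I(S;\hS|U_{\mathcal A})\le I(X;Y|U_{\mathcal A}^nQ)
\quad\text{for all }\mathcal A\subseteq[1:L].\label{eq:old}
\end{equation}
Here $(S^n,U_{[1:L]}^n)$ is i.i.d.\ and independent of $Q$. The closure of the
set of such pairs is denoted by $\Rold$.

\begin{defn}
Fix $p_{U|S}$. We call $(T,V_1,V_2)$ \emph{test channels} if the joint law is
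$p_S\,p_{U|S}\,p_T\,p_{V_1|S_1,T}\,p_{V_2|S_2,T}$. For such variables put
\begin{equation}
r_1=I(S_1;V_1|V_2UT),\quad r_2=I(S_2;V_2|V_1UT),\quad r=I(S;V|UT),\quad
m_k=I(S_k;V|UT).\label{eq:rm}
\end{equation}
The Berger--Tung set $\cB_U$ consists of all $(R_1,R_2,E_1,E_2)\in\mathbb R^4$
such that some test channels satisfy $r_k\le R_k$, $r\le R_1+R_2$ and
$m_k\ge E_k$.
\end{defn}

The set $\cB_U$ is convex because of $T$. For finite sources and constant $U$,
the support lemma \cite[App.~C]{EK} bounds the alphabets of $T,V_1,V_2$. Hence
$\cB_\emptyset$ is closed, and
\begin{equation}
\RBT(D_1,D_2)\triangleq\min\bigl\{I(S;V|T):H(S_k|VT)\le D_k,\ k=1,2\bigr\}
\end{equation}
is attained and lower semicontinuous. The following lemma says that giving up
one bit of rate costs at most one bit about each source. It is a variant of
the extreme-point argument in \cite{CW}.

\begin{lem}\label{lem:drop}
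(i) If $(R_1,R_2,E_1,E_2)\in\cB_U$, $0\le\delta_k\le R_k$ and
$\delta=\delta_1+\delta_2$, then
\[
(R_1-\delta_1,\,R_2-\delta_2,\,E_1-\delta,\,E_2-\delta)\in\cB_U.
\]
(ii) If $R_1,R_2,e\ge0$ and some test channels satisfy $r_k\le R_k+e$ and
$r\le R_1+R_2+e$, then $(R_1,R_2,m_1-e,m_2-e)\in\cB_U$.
\end{lem}

\begin{defn}
A MAC is \emph{suborthogonal}, with links $p_{Z_1|X_1}$ and $p_{Z_2|X_2}$, if
the product channel $p_{Z_1|X_1}p_{Z_2|X_2}$ satisfies $I(X;Y)\le I(X;Z)$ for
every joint input law, and $I(X;Z)\le I(X;Y)$ whenever $X_1$ or $X_2$ is
constant. It is \emph{$\epsilon$-suborthogonal} if both inequalities hold with
$\epsilon$ added on the right. We put $C_k=\sup I(X_k;Z_k)$ and
$C=\sup I(X;Y)$, over all joint input laws that meet the power constraints, if
there are any.
\end{defn}

The first inequality says that the pair of links is more capable than the MAC
\cite{KM}. The MAC need not be a degraded version of the links.

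\begin{lem}\label{lem:examples}
The following MACs are suborthogonal.
\begin{enumerate}
\item \emph{Injective MAC:} $Y$ is a function of $(X_1,X_2)$ that is
one-to-one in each argument. An example is the binary adder MAC
$Y=X_1+X_2\in\{0,1,2\}$, for which $C=\log3$.
\item \emph{Modulo-sum MAC:} $Y=X_1+X_2+N$ in an abelian group of order $q$,
where the independent noise $N$ takes all nonzero values with equal
probability. Here $C_1=C_2=C=\log q-H(N)$.
\item \emph{Fading MAC:} $Y=(H_1,H_2,H_1X_1+H_2X_2+N)$, with complex inputs of
finite second moment and average power constraints $P_k$. The variables $H_1$,
$H_2$ and $N\sim\mathcal{CN}(0,1)$ are independent of each other and of the
inputs, $\E|H_k|^2<\infty$, and $H_2$ has the same law as $-H_2$. Here
\begin{equation}
C_k=\E\log(1+|H_k|^2P_k),\qquad
C=\E\log(1+|H_1|^2P_1+|H_2|^2P_2).\label{eq:cap}
\end{equation}
\end{enumerate}
\end{lem}

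The third model includes Rayleigh fading and uniform phase fading. For the
last two models the ordinary capacity region is
$\{R_k\le C_k,\ R_1+R_2\le C\}$, attained by independent uniform or Gaussian
inputs \cite{EK}. Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{General Communication}

The new bound involves two groups of random variables. The source group is
$(S,U,\hS,T,V)$, where $(S,U,\hS)\sim p_S\,p_{U|S}\,p_{\hS|S}$ and $(T,V)$ are
test channels. In the channel group, $(S^n,U^n)$ is i.i.d.\ and independent of
$Q$, the inputs are $X_k=x_k(S_k^n,Q)$, and $W$ is jointly distributed with
$(S^n,U^n,Q)$. The outputs $Y$ and $Z$ are drawn from $X$ alone, through
$p_{Y|X}$ and $p_{Z_1|X_1}p_{Z_2|X_2}$. For a conditioning variable $A$, let
\[
G(A)\triangleq I(X;Z|A)-I(X;Y|A).
\]

Define $\Rnew$ as the closure of the set of $(D_1,D_2)$ with the following
property. There exist $n$, $p_Q$, functions $x_k(s_k^n,q)$ and $p_{\hS|S}$
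with $\E d_k(S_k,\hS_k)\le D_k$, such that for all $p_{U|S}$, $p_{Z_1|X_1}$
and $p_{Z_2|X_2}$ there exist $W$, test channels $(T,V)$ and numbers
$R_1,R_2,e\ge0$ satisfying
\begin{align}
I(S;\hS|U)&\le I(X;Y|U^nQ),\label{eq:n1}\\
R_k&\le I(X_k;Z_k|Q),\quad k=1,2,\label{eq:n2}\\
R_1+R_2&\le I(X;Y|Q)-I(U;\hS)+G(WQ),\label{eq:n3}\\
I(S_1;V_1|V_2UT)&\le R_1+e,\label{eq:n4}\\
I(S_2;V_2|V_1UT)&\le R_2+e,\label{eq:n5}\\
I(S;V|UT)&\le R_1+R_2+e,\label{eq:n6}\\
I(S_k;V|UT)&\ge I(S_k;\hS|U)+e+G(WQ)-G(WQS_k^n),\quad k=1,2.\label{eq:n7}
\end{align}
If the MAC is a degraded version of $p_{Z_1|X_1}p_{Z_2|X_2}$, we also require
the Markov chain
\begin{equation}
(S,U)\rightarrow(V,T)\rightarrow\hS.\label{eq:n8}
\end{equation}

\begin{thm}\label{thm:main}
For every source pair, with or without common part, every MAC, and all
distortion measures $d_1,d_2$,
\[
\cR\subseteq\Rnew\subseteq\Rold.
\]
For every doubly symmetric binary source with crossover probability
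$0<p<1/2$ and Hamming distortions, the second inclusion is strict on a
nonempty open set of MACs with binary inputs and binary output.
\end{thm}

\begin{rem}\label{rem:general}
The proofs of the inclusions, of Lemma~\ref{lem:drop} and of
Corollary~\ref{cor:sub} below involve only mutual informations. They hold for
standard Borel alphabets, provided that $I(X;Y)$ and $I(X_k;Z_k)$ are finite
for all admissible inputs. Power constraints carry over as
$\E|X_k|^2\le P_k$. Moreover, the source terms and the channel terms are
single-letterized separately. With $\kappa$ channel uses per source letter,
every information term of the channel group is therefore simply multiplied by
$\kappa$.
\end{rem}

\begin{IEEEproof}
The objects $n,p_Q,x_k,p_{\hS|S}$ do not depend on $U$. Hence \eqref{eq:n1}
with $U=U_{\mathcal A}$ gives \eqref{eq:old} for all $\mathcal A$ at once, and
$\Rnew\subseteq\Rold$. The first inclusion and the strictness are proved in
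Appendix~\ref{app:main}.
\end{IEEEproof}

For a suborthogonal MAC, the last term of \eqref{eq:n7} vanishes. The same
nonnegative number $G(WQ)$ is then added to the sum rate in \eqref{eq:n3} and
to both informations in \eqref{eq:n7}, and Lemma~\ref{lem:drop} removes it.

\begin{cor}\label{cor:sub}
Let the MAC be $\epsilon$-suborthogonal, $\epsilon\ge0$, and let
$n,p_Q,x_k,p_{\hS|S}$ be as in the definition of $\Rnew$. For every $p_{U|S}$
there exist $R_1,R_2\ge0$ such that
\begin{gather*}
R_k\le C_k,\qquad I(U;\hS)+R_1+R_2\le C,\\
\bigl(R_1,\,R_2,\,I(S_1;\hS|U)-2\epsilon,\,I(S_2;\hS|U)-2\epsilon\bigr)\in\cB_U.
\end{gather*}
\end{cor}

\begin{IEEEproof}
Put $g=G(WQ)$, $E_k=I(S_k;\hS|U)$ and $J=I(X;Y|Q)-I(U;\hS)$. Applying the
definition of $\epsilon$-suborthogonality to the conditional input laws gives
$g\ge-\epsilon$. It also gives $G(WQS_k^n)\le\epsilon$, because $X_k$ is a
function of $(S_k^n,Q)$. By \eqref{eq:n4}--\eqref{eq:n7} and
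Lemma~\ref{lem:drop}(ii),
\[
(R_1,\,R_2,\,E_1+g-\epsilon,\,E_2+g-\epsilon)\in\cB_U.
\]
We have $J\ge0$, since $I(U;\hS)\le I(S;\hS)\le I(X;Y|Q)$ by \eqref{eq:n1}
with constant $U$. Use Lemma~\ref{lem:drop}(i) to remove the total rate
$\delta=(R_1+R_2-J)^+$. The remaining sum rate is at most $J$. By
\eqref{eq:n3}, $\delta\le g^+$, so $g-\epsilon-\delta\ge-2\epsilon$. Finally,
$I(X_k;Z_k|Q)\le I(X_k;Z_k)\le C_k$ and $I(X;Y|Q)\le I(X;Y)\le C$.
\end{IEEEproof}

\subsection{Special Cases}

\begin{itemize}
\item Logarithmic Loss
\end{itemize}
Let $\hat s_k$ be a pmf on the alphabet of $S_k$, and let
$d_k(s_k,\hat s_k)=-\log\hat s_k(s_k)$. For a discrete MAC, let $C_0$ be the
minimum of $\max_kI(X_k;Y)$ over the joint input laws with $I(X;Y)=C$.

\begin{thm}\label{thm:log}
Consider a finite source pair with common part $S_0$ under logarithmic loss.
\begin{enumerate}
\item If the MAC is discrete and suborthogonal and $H(S_0)\ge C_0$, then
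\begin{equation}
\cR=\{(D_1,D_2):\RBT(D_1,D_2)\le C\}.\label{eq:logregion}
\end{equation}
\item For the fading MAC, $(D_1,D_2)\in\cR$ if and only if
$(R_1,R_2,H(S_1)-D_1,H(S_2)-D_2)\in\cB_\emptyset$ for some $R_k\le C_k$ with
$R_1+R_2\le C$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:log}. For the modulo-sum MAC, independent
uniform inputs give $C_0=0$, so \eqref{eq:logregion} holds for all finite
sources. For the binary adder MAC, the law $p_X(0,0)=p_X(1,1)=1/3$,
$p_X(0,1)=p_X(1,0)=1/6$ gives $I(X;Y)=\log3$ and $I(X_k;Y)=2/3$. Thus
\eqref{eq:logregion} holds whenever $H(S_0)\ge2/3$. In contrast to the exact
lossless result of \cite{YLC}, the sources need not be independent given
$S_0$.

\begin{itemize}
\item One Lossless Source and an Arbitrary Distortion Measure
\end{itemize}
Let $Y=X_1+X_2+N$ in an abelian group of order $q$, now with any law for the
independent noise $N$. Let $d_2$ be Hamming distortion, and let $d_1$ be
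bounded with a finite reconstruction alphabet. Let $R_{\mathrm{WZ}}$ be the
Wyner--Ziv function of $S_1$ with side information $S_2$. Then
\begin{equation}
(D_1,0)\in\cR\iff H(S_2)+R_{\mathrm{WZ}}(D_1)\le\log q-H(N).\label{eq:BY}
\end{equation}
This extends the sum rate of Berger and Yeung \cite{BY} to such channels.
Separate coding gives the direct part. For the converse, take $U$ constant,
$Z_1=X_1+N$ and $Z_2=X_2$. Then \eqref{eq:n8} applies and $G(WQS_2^n)=0$.
Subtracting \eqref{eq:n7} with $k=2$ from \eqref{eq:n6}, and using
\eqref{eq:n3}, gives
\[
I(S_2;\hS)+I(S_1;V_1T|S_2)\le I(X;Y|Q)\le\log q-H(N).
\]
Here $(V_1,T)\rightarrow S_1\rightarrow S_2$, and by \eqref{eq:n8} $\hS_1$ can
be generated from $(V_1,T,S_2)$. So the second term is at least
$R_{\mathrm{WZ}}(\E d_1)$. Fano's inequality and the lower semicontinuity of
$R_{\mathrm{WZ}}$ now give \eqref{eq:BY}.

\section{Quadratic Gaussian Communication}

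As in \cite{YLC}, let $S_k=(S_0,S_k')$, where $(S_0,S_1',S_2')$ is a
nondegenerate centered Gaussian vector with unit variances. Write
\[
S_k'=\rho_{0k}S_0+\sqrt{1-\rho_{0k}^2}\,B_k .
\]
Then $B=(B_1,B_2)$ is independent of $S_0$, with unit variances and some
correlation $\rho$. After changing the sign of $S_2'$ if necessary,
$0\le\rho<1$. For a weight $w\ge0$ and a reconstruction
$\hat s_k=(\hat s_{0k},\hat b_k)$, we use
\begin{equation}
d_k(s_k,\hat s_k)=w\,(s_0-\hat s_{0k})^2+(b_k-\hat b_k)^2.\label{eq:dist}
\end{equation}
For $w=1$ this is the squared error of the vector $S_k$ normalized by its
covariance matrix. For $w=0$ our schemes ignore $S_0$, so the results also
hold for the usual bivariate Gaussian source $B$ without common part. When
$\rho_{0k}\ne0$, \eqref{eq:dist} differs from the measure in
\cite[Sec.~IV]{YLC}, which is the squared error of $S_k'$ alone.

\subsection{Outer Bound and Optimality of Separation}

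Put $\gamma(R)=1-\rho^2+\rho^22^{-2R}$. Let $\mathcal D(R_1,R_2)$ be the set
of $(\Delta_1,\Delta_2)\in[0,1]^2$ such that
\begin{equation}
\Delta_1\ge2^{-2R_1}\gamma(R_2),\qquad
\Delta_2\ge2^{-2R_2}\gamma(R_1),\qquad
\Delta_1\Delta_2\ge2^{-2(R_1+R_2)}\gamma(R_1+R_2).\label{eq:wtv}
\end{equation}
These mean squared errors are achievable for $B$ by distributed source coding
at rates $(R_1,R_2)$ \cite{Oohama,WTV}. Define
\begin{align*}
\cR_{G}\triangleq\bigl\{(D_1,D_2):{}&\text{there exist }R_0,R_1,R_2\ge0
\text{ and }(\Delta_1,\Delta_2)\in\mathcal D(R_1,R_2)\text{ such that}\\
&R_k\le C_k,\quad R_0+R_1+R_2\le C,\quad D_k\ge w\,2^{-2R_0}+\Delta_k,\quad
k=1,2\bigr\}.
\end{align*}

\begin{thm}\label{thm:gauss}
For these Gaussian sources and the distortion \eqref{eq:dist},
$\cR\subseteq\cR_G$ for every suborthogonal discrete MAC. For the fading MAC
at all powers $P_1,P_2$, and for the modulo-sum MAC,
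\[
\cR=\cR_G,
\]
and separate source and channel coding is optimal.
\end{thm}

The proof is in Appendix~\ref{app:gauss}. By Remark~\ref{rem:general}, the
theorem holds for any bandwidth ratio $\kappa$ once $C_1,C_2,C$ are multiplied
by $\kappa$. Let $D^*=\min\{D:(D,D)\in\cR\}$.

\begin{cor}\label{cor:sym}
Let $w=0$. For every MAC in Theorem~\ref{thm:gauss},
\begin{equation}
D^*\ge2^{-C}\sqrt{1-\rho^2+\rho^22^{-2C}}.\label{eq:sym}
\end{equation}
Equality holds for the modulo-sum MAC, and for the fading MAC when $C_1=C_2$.
\end{cor}

\begin{IEEEproof}
The bound is the last inequality of \eqref{eq:wtv}. For equality take $R_0=0$
and $R_1=R_2=C/2$, which is allowed since $C\le C_1+C_2$. The first two
inequalities of \eqref{eq:wtv} hold because $\gamma(C/2)^2\le\gamma(C)$, by
convexity of the square.
\end{IEEEproof}

For comparison, on the fading and modulo-sum MACs, inputs independent of the
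sources make the right side of \eqref{eq:old} equal to $C$. So $\Rold$ admits
every distortion pair that a single encoder achieves at rate $C$. For large
$C$ the symmetric one is $2^{-C}\sqrt{1-\rho^2}$, which is below
\eqref{eq:sym} when $\rho>0$.

\subsection{Optimality of Hybrid Coding}

The new bound can also be tight when separation fails.

\begin{thm}\label{thm:adder}
Let $w=0$ and $(6+\sqrt3)/11<\rho<1$, where $(6+\sqrt3)/11\approx0.7029$. Over
the binary adder MAC with one channel use per source letter,
\[
D^*=\tfrac19\sqrt{9-8\rho^2}.
\]
This value is attained by hybrid coding. It is not attained by distributed
source coding of $B$ followed by a channel code for two private messages.
\end{thm}

\begin{IEEEproof}
The converse is \eqref{eq:sym} with $C=\log3$. Two private messages have sum
rate at most $3/2<\log3$, so the last claim follows from the converse of
\cite{WTV}.

For the direct part we use the hybrid coding theorem of \cite{MLK}, which is
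the inner bound of \cite[Thm.~1]{YLC} without common layer. It extends to
Gaussian sources by discretization \cite[Rem.~1]{YLC}. If
$V_1\rightarrow B_1\rightarrow B_2\rightarrow V_2$ and $X_k$ is a function of
$V_k$, it achieves the distortions of any estimates based on $V$, provided
that
\begin{equation}
I(V_1;B_1|V_2)<I(V_1;Y|V_2),\qquad I(V_2;B_2|V_1)<I(V_2;Y|V_1),\qquad
I(V;B)<I(V;Y).\label{eq:hyb}
\end{equation}

Let $N_k,N_k'$ be independent standard Gaussian variables. For $0<\beta<1$ put
$A_k=\sqrt\beta B_k+\sqrt{1-\beta}\,N_k$. Then $A_1,A_2$ have correlation
$\tau=\rho\beta$, and
\[
R(\beta)\triangleq I(A_1A_2;B)=\frac12\log\frac{1-\tau^2}{(1-\beta)^2}
\]
increases continuously from $0$ to $\infty$. At $\beta=1/(2\rho)$, the
inequality $R(\beta)<\log3$ is equivalent to $\rho>(6+\sqrt3)/11$. Hence we
can choose $\beta$ so that $\tau\ge1/2$ and $R(\beta)$ is below $\log3$ but
arbitrarily close to it. With $\alpha=1/(2\tau)\le1$, put
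\[
A_k'=\sqrt\alpha A_k+\sqrt{1-\alpha}\,N_k',\qquad
X_k=\mathbf 1\{A_k'>0\},\qquad V_k=(A_k,X_k).
\]
The correlation of $A_1'$ and $A_2'$ is $1/2$, so
$\mathbb P(X_1\ne X_2)=\arccos(1/2)/\pi=1/3$ and $Y$ is uniform on
$\{0,1,2\}$. Thus $I(V;B)=R(\beta)<\log3=I(V;Y)$. Next, $R(\beta)<\log3$ means
$1-\beta>\frac13\sqrt{1-\tau^2}$. Therefore
\begin{align*}
I(V_1;B_1|V_2)&=I(A_1;B_1|A_2)=\tfrac12\log\frac{1-\tau^2}{1-\beta}
<\tfrac12\log\bigl(3\sqrt{1-\tau^2}\bigr),\\
I(V_1;Y|V_2)&=H(X_1|A_2)\ge1-I(A_1';A_2)=\tfrac12\log(4-2\tau).
\end{align*}
Since $3\sqrt{1-\tau^2}+2\tau\le\sqrt{13}<4$, the first condition of
\eqref{eq:hyb} holds. The second follows by symmetry.

The covariance matrix of $B$ given $(A_1,A_2)$ has equal diagonal entries $D$
and determinant $(1-\rho^2)x$, where $x=2^{-2R(\beta)}$. Its inverse has
off-diagonal entry $-\rho/(1-\rho^2)$, so its own off-diagonal entry is
$\rho x$. Hence $D^2=(1-\rho^2)x+\rho^2x^2$. Letting $x\downarrow1/9$ gives
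the claimed value.
\end{IEEEproof}

\section{Concluding Remarks}

Comparing a MAC with two orthogonal links adds the loss of distributed
quantization to the remote-source bound of \cite{YLC}. The resulting bound is
exact in the cases above, some of which need only separate coding and some of
which need correlated channel inputs.

We have not enlarged the inner bound of \cite{YLC}, and the general region is
not determined here. Two restrictions of the exact results deserve mention.
First, the real Gaussian MAC without fading is not suborthogonal: identical
Gaussian inputs of power $0<P<2$ give $\frac12\log(1+4P)$, which exceeds the
sum $\log(1+P)$ of the two single-user informations. Theorem~\ref{thm:main}
applies to that channel, but we claim no improvement for it. Second, the
cancellation in Corollary~\ref{cor:sub} concerns the information about the
whole observation of each encoder. A distortion measure on $S_k'$ alone, with
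$S_k'$ correlated with the common part, seems to need a further idea.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Outer Bound}

For a sequence $A^n$, let $A[t]$ be its $t$th letter. The notations $A[{<}t]$,
$A[{\le}t]$, $A[{>}t]$ and $A[{\ne}t]$ stand for the corresponding
subsequences. Fix a code of length $n$ with distortions at most $D_1,D_2$. Let
$Q$ be uniform on $[1:n]$ and independent of everything else. Put $X=X[Q]$,
$Y=Y[Q]$ and $(S,\hS)=(S[Q],\hS[Q])$. This fixes $n,p_Q,x_k$ and $p_{\hS|S}$,
and $\E d_k(S_k,\hS_k)\le D_k$.

Now let $p_{U|S}$ and the two links be given. Generate $U^n$ from $S^n$ and
$Z^n$ from $X^n$ memorylessly, and put $U=U[Q]$ and $Z=Z[Q]$. In the degraded
case, generate $Y[t]$ from $Z[t]$ through the degrading channel. Otherwise,
take $Y[t]$ and $Z[t]$ independent given $X[t]$. In both cases
$U\rightarrow S\rightarrow\hS$. Define
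\begin{align*}
na&=I(S^n;Y^n|U^n), & na_k&=I(S_k^n;Y^n|U^n),\\
nb&=I(S^n;Z^n|U^n), & nb_k&=I(S_k^n;Z^n|U^n).
\end{align*}

\emph{The true receiver:} Since $(S^n,U^n)$ is i.i.d.\ and $\hS[t]$ is a
function of $Y^n$,
\[
na=\sum_tI\bigl(S[t];Y^n,S[{<}t],U[{\ne}t]\bigm|U[t]\bigr)
\ge nI(S;\hS Q|U)\ge nI(S;\hS|U).
\]
The same argument gives
\begin{equation}
a_k\ge I(S_k;\hS|U),\qquad I(U^n;Y^n)\ge nI(U;\hS).\label{eq:ak}
\end{equation}
As the channel is memoryless, $na=I(X^n;Y^n|U^n)\le nI(X;Y|U^nQ)$. This proves
\eqref{eq:n1}. Also $na+I(U^n;Y^n)=I(X^n;Y^n)\le nI(X;Y|Q)$, so
\begin{equation}
a\le I(X;Y|Q)-I(U;\hS).\label{eq:a}
\end{equation}

\emph{Comparison of the receivers:} Let $A$ be $U^n$ or $(U^n,S_k^n)$, and put
$W_t=(U^n,Y[{<}t],Z[{>}t])$. For $f(t)=I(S^n;Y[{\le}t],Z[{>}t]\,|A)$, the
chain rule gives
\begin{align*}
f(t-1)-f(t)&=I(S^n;Z[t]\,|A,W_t)-I(S^n;Y[t]\,|A,W_t)\\
&=I(X[t];Z[t]\,|A,W_t)-I(X[t];Y[t]\,|A,W_t).
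\end{align*}
The second equality holds because $X[t]$ is a function of $S^n$ and
$(S^n,W_t)\rightarrow X[t]\rightarrow(Y[t],Z[t])$. Sum over $t$ and put
$W=W_Q$. The two choices of $A$ give
\begin{equation}
b-a=G(WQ),\qquad (b-b_k)-(a-a_k)=G(WQS_k^n).\label{eq:comp}
\end{equation}
With \eqref{eq:ak}, it follows that
\begin{equation}
b_k\ge I(S_k;\hS|U)+G(WQ)-G(WQS_k^n).\label{eq:bk}
\end{equation}

\emph{Choice of rates:} Put $nR_1=I(S_1^n;Z_1^n|U^n)$ and
$nR_2=I(S_2^n;Z_2^n|Z_1^nU^n)$. Given $X_k^n$, the sequence $Z_k^n$ is
independent of $(S^n,U^n,Z_{3-k}^n)$. Hence
\[
R_1+R_2=b,\qquad nR_k\le I(X_k^n;Z_k^n)\le nI(X_k;Z_k|Q),\qquad
nR_k\ge I(S_k^n;Z_k^n|Z_{3-k}^nU^n).
\]
This gives \eqref{eq:n2}. Together with \eqref{eq:a} and \eqref{eq:comp}, it
also gives \eqref{eq:n3}.

\emph{Choice of test channels:} We condition on the past of one source and the
future of the other, as in \cite{CW}. Put
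\[
V_k=Z_k^n,\qquad T=\bigl(Q,\,U[{\ne}Q],\,S_1[{<}Q],\,S_2[{>}Q]\bigr).
\]
Then $T$ is independent of $(S,U)$. Given $(T,S,U)$, the remaining source
letters $S_1[{>}Q]$ and $S_2[{<}Q]$ belong to disjoint sets of times. They are
therefore independent, with laws that depend only on $T$. Since $Z_k^n$ is
generated from $S_k^n$ alone, $(T,V)$ are test channels. In the degraded case
$\hS$ is generated from $(Z^n,Q)$, which proves \eqref{eq:n8}. We use the
notation \eqref{eq:rm} from here on.

Let $M$ be any of $Z^n$, $Z_1^n$, $Z_2^n$. Given $(U^n,S_1[{<}t])$, the letter
$S_1[t]$ is independent of $S_2[{>}t]$. Hence
\[
I(S_1^n;M|U^n)=\sum_tI\bigl(S_1[t];M\bigm|U^n,S_1[{<}t]\bigr)
\le\sum_tI\bigl(S_1[t];M\bigm|U^n,S_1[{<}t],S_2[{>}t]\bigr).
\]
Expanding $S_2^n$ in the reverse order gives the analogous bound. Thus
\begin{equation}
I(S_k^n;M|U^n)\le nI(S_k;M|UT),\qquad k=1,2,\label{eq:cross}
\end{equation}
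and in particular $m_k\ge b_k$. For
$\tilde f(t)=I(S_1[{\le}t],S_2[{>}t];Z^n|U^n)$, the chain rule gives
\[
\tilde f(t)-\tilde f(t-1)=I\bigl(S_1[t];Z^n\bigm|U^n,S_1[{<}t],S_2[{>}t]\bigr)
-I\bigl(S_2[t];Z^n\bigm|U^n,S_1[{<}t],S_2[{>}t]\bigr).
\]
Summing over $t$ yields $b_1-b_2=m_1-m_2$. We may therefore set
\[
e\triangleq m_1-b_1=m_2-b_2\ge0,
\]
and \eqref{eq:bk} becomes \eqref{eq:n7}. By \eqref{eq:cross} with
$M=Z_{3-k}^n$,
\[
r_k=m_k-I(S_k;V_{3-k}|UT)\le e+b_k-\tfrac1nI(S_k^n;Z_{3-k}^n|U^n)
=e+\tfrac1nI(S_k^n;Z_k^n|Z_{3-k}^nU^n)\le e+R_k.
\]
These are \eqref{eq:n4} and \eqref{eq:n5}. Finally, $S_2[t]$ is independent of
$S_1[{>}t]$ given $(U^n,S_1[{\le}t],S_2[{>}t])$, so
\begin{align*}
n(r-m_1)&=\sum_tI\bigl(S_2[t];Z^n\bigm|U^n,S_1[{\le}t],S_2[{>}t]\bigr)\\
&\le\sum_tI\bigl(S_2[t];Z^n\bigm|U^n,S_1^n,S_2[{>}t]\bigr)=n(b-b_1).
\end{align*}
Thus $r\le b+e=R_1+R_2+e$, which is \eqref{eq:n6}. Taking closures gives
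$\cR\subseteq\Rnew$.

\subsection{Strictness}

Let $D\in(0,1/2)$ solve $2D(1-D)=p$. Write $S_k=A\oplus N_k$, where $A$ is a
uniform bit, $N_k$ is Bernoulli$(D)$, and the three are independent. Put
\[
c\triangleq I(S;A)=1+h(p)-2h(D).
\]
Then $c<1$, since $h(p)=H(N_1\oplus N_2)<H(N_1N_2)=2h(D)$.

We claim that $\RBT(h(D),h(D))>c$. If not, some test channels satisfy
$H(S_k|VT)\le h(D)$ and $I(S;V|T)\le c$, and then
\[
I(S_1;S_2|VT)=H(S_1|VT)+H(S_2|VT)-H(S)+I(S;V|T)\le0.
\]
So for each $t$ of positive probability and all $v_1,v_2$, the $2\times2$
matrix with entries $p_S(s_1,s_2)\,p(v_1|s_1,t)\,p(v_2|s_2,t)$ is singular.
The matrix $p_S$ is nonsingular, hence
\[
p(v_1|0,t)\,p(v_1|1,t)\,p(v_2|0,t)\,p(v_2|1,t)=0\quad\text{for all }v_1,v_2.
\]
For each $t$, therefore, either $V_1$ determines $S_1$ or $V_2$ determines
$S_2$. This gives $I(S;V|T)\ge1>c$, a contradiction.

Choose a binary modulo-sum MAC with $c<C<\min\{1,\RBT(h(D),h(D))\}$. By lower
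semicontinuity, there is $\epsilon>0$ with
\begin{equation}
c<C-\epsilon,\qquad
C+\epsilon<\RBT\bigl(h(D)+2\epsilon,h(D)+2\epsilon\bigr).\label{eq:gap}
\end{equation}
In some open neighborhood of this MAC, $I(X;Y)$ changes by at most $\epsilon$
for every input law. Consider any MAC in this neighborhood. By
Lemma~\ref{lem:examples} it is $\epsilon$-suborthogonal, and
$\max I(X;Y)\le C+\epsilon$.

In \eqref{eq:old}, take $\hS_1=\hS_2=A$, generated from $S$ alone, and take
independent uniform inputs that are independent of the sources. The left side
is at most $c$ and the right side is at least $C-\epsilon$. Hence
$(D,D)\in\Rold$. If $(D,D)$ were in $\Rnew$, then Corollary~\ref{cor:sub} with
constant $U$, Fano's inequality and lower semicontinuity would give
$\RBT(h(D)+2\epsilon,h(D)+2\epsilon)\le C+\epsilon$. This contradicts
\eqref{eq:gap}.

\section{Proofs of Lemmas \ref{lem:drop} and \ref{lem:examples}}\label{app:lemmas}

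\subsection{Lemma \ref{lem:drop}}

The Markov structure of the test channels gives
\begin{equation}
r-r_1=I(S_2;V_2|UT)\ge r_2,\qquad
m_k-r_1\le I(S_k;V_2|UT)\le r-r_1.\label{eq:markov}
\end{equation}

(i) By symmetry and successive application, it suffices to treat $\delta_2=0$.
By convexity, it then suffices to treat $\delta_1=R_1$. Replace $V_1$ by a
constant. Keep $V_2$ with probability $\theta=\min\{1,R_2/(r-r_1)\}$, where
$\theta=1$ if $r=r_1$, and otherwise replace it by a constant. Include this
choice in $T$. The new test channels are admissible for the rates $(0,R_2)$.
By \eqref{eq:markov}, their information about $S_k$ is
\[
\theta I(S_k;V_2|UT)\ge m_k-r_1-(1-\theta)(r-r_1)
=m_k-\max\{r_1,\,r-R_2\}\ge E_k-R_1.
\]

(ii) Since $r_1+r_2\le r$, the hypotheses give
$(r_1-R_1)^++(r_2-R_2)^+\le e$. Write $e=e_1+e_2$ with $e_k\ge(r_k-R_k)^+$.
Then $(R_1+e_1,R_2+e_2,m_1,m_2)\in\cB_U$, and (i) applies with
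$\delta_k=e_k$.

\subsection{Lemma \ref{lem:examples}}

In the three cases take $Z_k=X_k$, $Z_k=X_k+N_k$ and $Z_k=(H_k,H_kX_k+N_k)$
respectively, where $N_1,N_2$ are independent copies of $N$. If one input is
constant, its effect on $Y$ can be undone, and $I(X;Y)=I(X;Z)$. It remains to
prove $I(X;Y)\le I(X;Z)$ for all input laws. For the injective MAC this is
clear.

\emph{Modulo-sum MAC:} For $A\sim\pi$ let $\phi(\pi)=I(A;A+N)$. By the
assumption on $N$, the concave function $\phi$ is invariant under permutations
of the entries of $\pi$. It is therefore Schur-concave. The conditional law of
$X_1+X_2$ given $X_1$ is a mixture of deterministic maps $f$, and the law of
$f(X_1)$ majorizes that of $X_1$. Since mutual information is convex in the
channel,
\[
I(X_1;Y)\le\max_f\phi(p_{f(X_1)})\le\phi(p_{X_1})=I(X;Z_1).
\]
Moreover, since $Z_1\rightarrow X_1\rightarrow Z_2$,
\[
I(X_2;Y|X_1)=H(Z_2|X_1)-H(N)\le H(Z_2|Z_1)-H(N)=I(X;Z_2|Z_1).
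\]
Adding the two inequalities proves the claim. Independent uniform inputs
attain $C_1$, $C_2$ and $C$.

\emph{Fading MAC:} We use a theorem of Payar\'o and Palomar
\cite[Thm.~1]{PP}. If $\xi$ is a real random vector with finite second moments
and $N'$ is independent white Gaussian noise, then the differential entropy of
$\Lambda^{1/2}\xi+N'$ is concave in the entries of the nonnegative diagonal
matrix $\Lambda$. So is $I(\xi;\Lambda^{1/2}\xi+N')$, which differs from it by
a constant.

Fix gains $(h_1,h_2)$ and put $\xi_\pm=h_1X_1\pm h_2X_2$. With independent
$N_\pm\sim\mathcal{CN}(0,1)$, let
\[
\psi(\lambda_+,\lambda_-)=I\bigl(X;\sqrt{\lambda_+}\,\xi_++N_+,\
\sqrt{\lambda_-}\,\xi_-+N_-\bigr).
\]
The theorem, applied to the four real coordinates of $(\xi_+,\xi_-)$, shows
that $\psi$ is concave. Given the gains $(h_1,h_2)$ or $(h_1,-h_2)$, the MAC
has mutual information $\psi(1,0)$ or $\psi(0,1)$ respectively. The links have
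mutual information $\psi(\frac12,\frac12)$ in both cases, as one sees by
taking the sum and the difference of their outputs. By concavity,
\[
\tfrac12\psi(1,0)+\tfrac12\psi(0,1)\le\psi(\tfrac12,\tfrac12).
\]
Since $(H_1,H_2)$ and $(H_1,-H_2)$ have the same law, averaging over the gains
gives $I(X;Y)\le I(X;Z)$.

Finally, the Gaussian maximum entropy bound and Jensen's inequality give
\[
\tfrac12\psi(1,0)+\tfrac12\psi(0,1)
\le\log\bigl(1+\tfrac12\E|\xi_+|^2+\tfrac12\E|\xi_-|^2\bigr)
\le\log(1+|h_1|^2P_1+|h_2|^2P_2),
\]
with equality for independent Gaussian inputs of full power. This is the
formula for $C$ in \eqref{eq:cap}. The formula for $C_k$ is its single-user
case.

\section{Proof of Theorem \ref{thm:log}}\label{app:log}

\subsection{Converse}

Under logarithmic loss, $\E d_k(S_k,\hS_k)\ge H(S_k|\hS)$, because relative
entropy is nonnegative. Apply Theorem~\ref{thm:main} and
Corollary~\ref{cor:sub} with constant $U$. Since $\cB_\emptyset$ is closed,
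every $(D_1,D_2)\in\cR$ satisfies
\[
(R_1,\,R_2,\,H(S_1)-D_1,\,H(S_2)-D_2)\in\cB_\emptyset
\]
for some $R_k\le C_k$ with $R_1+R_2\le C$. This is the converse for both
parts.

\subsection{Achievability}

We first recall why source codes and MAC codes can be concatenated, here and
elsewhere in the paper. A fixed source code is repeated many times. Its
messages are shifted by independent uniform offsets, so that the average error
probability of the channel code applies, and the best offsets are then fixed.
There are finitely many reconstructions, so channel errors add a vanishing
amount of distortion. Under logarithmic loss, each reconstruction is first
mixed with a small multiple of the uniform pmf. Rates on the boundary of the
capacity region are handled by leaving a vanishing fraction of the letters
undescribed.

Part 2 now follows from the Berger--Tung theorem \cite[Ch.~12]{EK}, with the
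conditional pmf of $S_k$ given $(V,T)$ as reconstruction.

For part 1 we use a common message. By \cite{SW}, the rates $(R_0,R_1,R_2)$
are achievable if, for some $X_1\rightarrow A\rightarrow X_2$,
\[
R_k\le I(X_k;Y|X_{3-k}A),\qquad R_1+R_2\le I(X;Y|A),\qquad
R_0+R_1+R_2\le I(X;Y).
\]
Take an input law attaining $C_0$. The choices $A=X_2$ and $A=X_1$ give the
triples $(C,0,0)$, $(C_0,C-C_0,0)$ and $(C_0,0,C-C_0)$. By time sharing, every
nonnegative triple with
\begin{equation}
R_0+R_1+R_2\le C,\qquad R_1+R_2\le C-C_0\label{eq:common}
\end{equation}
is achievable.

Let test channels satisfy $I(S;V|T)\le C$ and $H(S_k|VT)\le D_k$. Then
$D_k\ge H(S_k)-C$, and the case $C=0$ is trivial. If $H(S_0)\ge C>0$, send a
fraction $C/H(S_0)$ of the letters of $S_0$ losslessly as the common message.
This achieves the distortions $H(S_k)-C$.

If $H(S_0)<C$, put $e=H(S_0|VT)$ and evaluate \eqref{eq:rm} with $U=S_0$. Then
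\[
r=I(S;V|T)-H(S_0)+e\le C-H(S_0)+e,\qquad
m_k=H(S_k|S_0)-H(S_k|VT)+e.
\]
By \eqref{eq:markov}, $(r_1,r-r_1,m_1,m_2)\in\cB_{S_0}$. Remove the total rate
$\min\{e,r\}$ by Lemma~\ref{lem:drop}(i). This gives
\[
\bigl(R_1,\,R_2,\,H(S_1|S_0)-D_1,\,H(S_2|S_0)-D_2\bigr)\in\cB_{S_0}
\quad\text{with}\quad R_1+R_2\le C-H(S_0).
\]
Send $S_0^n$ losslessly as the common message. All terminals then know it and
can use it as part of the time-sharing sequence. Berger--Tung coding at rates
$(R_1,R_2)$ with the new test channels achieves the distortions
$H(S_k|S_0VT)\le D_k$. The triple $(H(S_0),R_1,R_2)$ satisfies
\eqref{eq:common} because $H(S_0)\ge C_0$.

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Let $F(R)=-\frac12\log\gamma(R)$. On $[0,\infty)$ this function is concave,
with $0\le F'\le1$. We need the following extremal inequality.

\begin{lem}[{Courtade and Jiao \cite[Thm.~3 and Eq.~(3)]{CJ}}]\label{lem:CJ}
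Let $B_1,B_2$ be jointly Gaussian with unit variances and correlation $\rho$.
If $V_1\rightarrow B_1\rightarrow B_2\rightarrow V_2$, then
\[
I(B_1;V)+I(B_2;V)\le I(B;V)+F\bigl(I(B;V)\bigr).
\]
For constant $V_1$ this is Oohama's inequality
$I(B_1;V_2)\le F(I(B_2;V_2))$ \cite{Oohama}.
\end{lem}

\subsection{Converse}

Consider a code with distortions at most $D_1,D_2$. Apply
Corollary~\ref{cor:sub} with $U=S_0$ to the variables that
Appendix~\ref{app:main} constructs from this code, as
Remark~\ref{rem:general} permits. Put
\[
R_0=I(S_0;\hS),\qquad E_k=I(S_k;\hS|S_0)=I(B_k;\hS S_0),\qquad
\Delta_k=2^{-2E_k}\le1.
\]
We obtain $R_k\le C_k$ with $R_0+R_1+R_2\le C$ and
$(R_1,R_2,E_1,E_2)\in\cB_{S_0}$. The Gaussian distortion-rate bound, applied
to $S_0$ and to $B_k$, gives $D_k\ge w\,2^{-2R_0}+\Delta_k$.

Take test channels that witness the membership in $\cB_{S_0}$. The pair
$(S_0,T)$ is independent of $B$, and given this pair,
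$V_1\rightarrow B_1\rightarrow B_2\rightarrow V_2$. Apply Lemma~\ref{lem:CJ}
for each value of $(S_0,T)$, and average using the concavity of $F$. This
gives
\[
E_1+E_2\le m_1+m_2\le r+F(r)\le R_1+R_2+F(R_1+R_2).
\]
In the same way, Oohama's inequality and \eqref{eq:markov} give
\[
E_1\le r_1+I(B_1;V_2|S_0T)\le r_1+F(r-r_1)
\le r_1+F(R_1+R_2-r_1)\le R_1+F(R_2).
\]
The last step uses $r_1\le R_1$ and $F'\le1$. By symmetry,
$E_2\le R_2+F(R_1)$. These three inequalities are exactly \eqref{eq:wtv}, so
$(D_1,D_2)\in\cR_G$. The parameters in the definition of $\cR_G$ range over a
compact set. Hence $\cR_G$ is closed and $\cR\subseteq\cR_G$.

\subsection{Achievability}

Let $R_0,R_1,R_2,\Delta_1,\Delta_2$ be as in the definition of $\cR_G$. Both
encoders quantize $S_0^n$ with the same code of rate $R_0$ and mean squared
error $2^{-2R_0}$. They describe $B_1^n$ and $B_2^n$ by a distributed source
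code with rates $(R_1,R_2)$ and distortions $(\Delta_1,\Delta_2)$. Since
$C\le C_1+C_2$, we have $R_0\le(C_1-R_1)+(C_2-R_2)$. The description of
$S_0^n$ can therefore be split into two parts of rates $R_{0k}\le C_k-R_k$,
and encoder $k$ sends the $k$th part. The pair $(R_1+R_{01},R_2+R_{02})$ lies
in the capacity region of the fading MAC or of the modulo-sum MAC, so
$\cR_G\subseteq\cR$.

\begin{thebibliography}{99}

\bibitem{YLC} L.~Yu, H.~Li, and C.~W. Chen, ``Distortion bounds for
transmitting correlated sources with common part over MAC,''
arXiv:1607.01345, 2016.

\bibitem{CES} T.~M. Cover, A.~El Gamal, and M.~Salehi, ``Multiple access
channels with arbitrarily correlated sources,'' \emph{IEEE Trans. Inf.
Theory}, vol.~26, no.~6, 1980.

\bibitem{Dueck} G.~Dueck, ``A note on the multiple access channel with
correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~2, 1981.

\bibitem{Pad} A.~Padakandla, ``Communicating correlated sources over MAC and
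interference channels I: Separation-based schemes,'' arXiv:1601.07091.

\bibitem{LT} A.~Lapidoth and S.~Tinguely, ``Sending a bivariate Gaussian over
a Gaussian MAC,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, 2010.

\bibitem{MLK} P.~Minero, S.~H. Lim, and Y.-H. Kim, ``A unified approach to
hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015.

\bibitem{KU} W.~Kang and S.~Ulukus, ``A new data processing inequality and its
applications in distributed source and channel coding,'' \emph{IEEE Trans.
Inf. Theory}, vol.~57, no.~1, 2011.

\bibitem{LW} A.~Lapidoth and M.~Wigger, ``A necessary condition for the
transmissibility of correlated sources over a MAC,'' in \emph{Proc. IEEE
ISIT}, 2016.

\bibitem{LSW} A.~Lapidoth, S.~Saeedi Bidokhti, and M.~Wigger, ``Dependence
balance in multiple access channels with correlated sources,'' in \emph{Proc.
IEEE ISIT}, 2017.

\bibitem{GGY} B.~G\"uler, D.~G\"und\"uz, and A.~Yener, ``Lossy coding of
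correlated sources over a multiple access channel: Necessary conditions and
separation results,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, 2018.

\bibitem{XL} J.-J. Xiao and Z.-Q. Luo, ``Multiterminal source-channel
communication over an orthogonal multiple-access channel,'' \emph{IEEE Trans.
Inf. Theory}, vol.~53, no.~9, 2007.

\bibitem{Oohama} Y.~Oohama, ``Gaussian multiterminal source coding,''
\emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.

\bibitem{WTV} A.~B. Wagner, S.~Tavildar, and P.~Viswanath, ``Rate region of
the quadratic Gaussian two-encoder source-coding problem,'' \emph{IEEE Trans.
Inf. Theory}, vol.~54, no.~5, 2008.

\bibitem{CW} T.~A. Courtade and T.~Weissman, ``Multiterminal source coding
under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1,
2014.

\bibitem{NG} B.~Nazer and M.~Gastpar, ``Computation over multiple-access
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.

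\bibitem{Ray} S.~Ray, M.~Effros, M.~M\'edard, R.~Koetter, T.~Ho, D.~Karger,
and J.~Abounadi, ``On separation, randomness and linearity for network codes
over finite fields,'' arXiv:cs/0603022, 2006.

\bibitem{AKC} F.~Abi Abdallah, R.~Knopp, and G.~Caire, ``Transmission of
correlated sources over Gaussian multiple access channel with phase shifts,''
in \emph{Proc. 46th Allerton Conf.}, 2008.

\bibitem{SAM} H.~Ebrahimzadeh Saffar, E.~Haj Mirza Alian, and P.~Mitran,
``Separation theorems for phase-incoherent multiple-user channels,''
arXiv:1110.3062, 2011.

\bibitem{GN} A.~Gohari and C.~Nair, ``Outer bounds for multiuser settings: The
auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2,
2022.

\bibitem{CJ} T.~A. Courtade and J.~Jiao, ``An extremal inequality for long
Markov chains,'' in \emph{Proc. 52nd Allerton Conf.}, 2014; numbering as in
arXiv:1404.6984.

\bibitem{EK} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}.
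Cambridge University Press, 2011.

\bibitem{KM} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,''
in \emph{Topics in Information Theory}. North-Holland, 1977.

\bibitem{BY} T.~Berger and R.~W. Yeung, ``Multiterminal source encoding with
one distortion criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2,
1989.

\bibitem{PP} M.~Payar\'o and D.~P. Palomar, ``A multivariate generalization of
Costa's entropy power inequality,'' in \emph{Proc. IEEE ISIT}, 2008;
arXiv:0804.4517.

\bibitem{SW} D.~Slepian and J.~K. Wolf, ``A coding theorem for multiple access
channels with correlated sources,'' \emph{Bell Syst. Tech. J.}, vol.~52,
no.~7, 1973.

\end{thebibliography}

\end{document}
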